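# ITERATED LOGARITHMS AND LIMITING RAYS FOR AFFINE SCALING TRAJECTORIES OF POLYNOMIAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic form of every nonconstant continuous affine scaling trajectory for a polynomial objective on a polyhedron, without convexity, boundedness or nondegeneracy assumptions. Let $F$ be the negative of the objective if the objective tends to $-\infty$, and otherwise the reciprocal of its distance to its limit. Each coordinate is asymptotic to a constant times a product of rational powers of $F,\log F,\log\log F,\dots$. The exponent vectors are pairwise orthogonal and belong to a finite list. In particular, every unbounded trajectory converges in direction to a ray of the polyhedron. The proof also gives an expansion for gradient descent with a constant step less than $1/L$, on possibly nonconvex $C^2$ functions that are semialgebraic in exponentials of linear forms, are bounded below, and have Hessian norm at most $L$. Long affine scaling steps are not covered.

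## §1. Introduction

Wei [18] studied the affine scaling method of Dikin [5] on linear programs that may be unbounded. Under a nondegeneracy condition, Theorem 3.2 of [18] asserts that if $l$ coordinates of the iterates are unbounded, then the normalized scaled gradient tends to $-1/\sqrt l$ in each of them. The limit is thus one of finitely many vectors. We ask what general law lies behind this limit, and whether the method still selects a ray when the objective is nonlinear.

We answer both questions for the continuous trajectories of the method and an arbitrary polynomial objective. Write $\log_j$ for the $j$-fold logarithm. With $F$ as above, we prove that

$$x_i\sim C_i\,F^{w_{1i}}(\log F)^{w_{2i}}\cdots(\log_{k-1}F)^{w_{ki}},\qquad C_i>0, \tag{1.1}$$

where $w_1,\dots,w_k$ are pairwise orthogonal rational vectors from a finite list determined by the problem. The depth $k$ is at most the dimension of the polyhedron, and this bound is attained. For a linear objective tending to $-\infty$, we have $k=1$ and $w_1$ is the indicator vector of the unbounded coordinates. This accounts for the number $1/\sqrt l$.

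In the coordinates $y=\log x$, affine scaling is a gradient flow for the Euclidean metric. For this reason the proof also applies to ordinary gradient descent on smooth functions of exponentials, under the assumptions in the abstract. The iterates then satisfy

$$y^{(\nu)}=w_1\log\nu+w_2\log\log\nu+\dots+w_k\log_k\nu+y^*+o(1). \tag{1.2}$$

Examples include sigmoid losses, exact policy gradient with log-linear softmax policies, and likelihood training of Boltzmann machines with hidden units.

Affine scaling trajectories were analyzed for linear objectives in [1] and for convex objectives in [3]. Related iterations for nonconvex objectives are studied in [4, 16]. We know of no earlier proof that unbounded trajectories have a limiting direction for general polynomial objectives. Iterated logarithms were found for particular convex potentials, with a bounded remainder, by Haiden, Katzarkov, Kontsevich and Pandit [9] and by Soudry et al. [14]. For nonconvex losses, convergence in direction has been proved under homogeneity assumptions [10], or under conditions on the data or the starting point [15]. The matrix flows of [9] and the networks of [10] are in general outside our setting.

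The closest work in method is the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [11], with its extensions [8, 12]. We borrow the idea of a characteristic exponent and the control function of Lemma 3.8 from [11]. Those theorems do not apply here, because exponential sums are not definable in a polynomially bounded structure. We must find a vector of exponents and then repeat the analysis on successively slower scales. Our general theorem contains the gradient conjecture as a special case. Lemma 3.9 is a version, for families, of Alessandrini's theorem on logarithmic limit sets [2].

The results have three limitations. For the discrete affine scaling iteration we treat only short steps. The scaled gradient is shown to converge in an integral sense, not pointwise. Finally, the limiting ray of a nonlinear problem need not certify unboundedness: $(x_2-x_1^2)^2-x_1$ is unbounded below on the orthant, but on no half-line.

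## §2. Algorithm

We first recall the method, and then describe the class of curves for which the proof works. Consider

$$\text{minimize } f(x)\quad\text{subject to } Ax=b,\ x\geqslant0, \tag{2.1}$$

where $A$ has $m$ independent rows and $n$ columns, with $m=0$ allowed. For $x$ in $M=\{x>0:Ax=b\}$, put $D=\operatorname{diag}(x)$ and

$$c_p(x)=[I-DA^T(AD^2A^T)^{-1}AD]\,Df'(x),\qquad p=c_p/\|c_p\|. \tag{2.2}$$

The affine scaling iteration and its continuous trajectories are

$$x^{(\nu+1)}=x^{(\nu)}-\alpha_\nu D_\nu\,p(x^{(\nu)}), \tag{2.3}$$

$$\dot x=-Dc_p(x). \tag{2.4}$$

*Definable* will mean definable with parameters in $\mathbb R_{\rm an}^{\mathbb R}$, the real field with restricted analytic functions and all real powers. This structure contains the semialgebraic sets, and it is o-minimal and polynomially bounded [13]. We use the following facts. See [6] for the first two and [7] for the third.

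**(D1)** Definability is preserved by first-order constructions, including infima, derivatives and tangent spaces. Definable choice and cell decomposition hold.

**(D2)** A positive definable function $h$ on a half-line is eventually $C^1$. There are $C>0$ and $r\in\mathbb R$ such that $h(\xi)\sim C\xi^r$ and $\xi h'(\xi)/h(\xi)\to r$ as $\xi\to\infty$.

**(D3)** Let finitely many definable functions $h_i(v,\zeta)$ be given, with $\zeta\in\mathbb R$. Their domain has a finite definable partition such that, on each piece,
$$h_i=b_i(v)\,|\zeta-\theta(v)|^{\lambda_i}\,u_i(v,\zeta),\qquad \zeta\ne\theta(v),\qquad \tfrac12<u_i<2,$$
with definable $b_i,\theta,u_i$. The same holds within the smaller structure $\mathbb R_{\rm an}$, where the $\lambda_i$ are rational.

From now until §4, $M$ is any definable $C^1$ submanifold of the open positive orthant, and $f$ is a definable $C^1$ function on $M$. Put $y=\log x$ componentwise. Let $V_x=D^{-1}T_xM$ be the scaled tangent space, and let $\Pi$ be the orthogonal projection onto it. The scaled gradient $\nabla h\in V_x$ is defined by $\langle\nabla h,u\rangle=dh(Du)$ for $u\in V_x$. For problem (2.1) we have $\nabla f=c_p$, and (2.4) becomes $\dot y=-\nabla f$.

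By (D2), every definable curve $x(\xi)$ in $M$ has the property that

$$u(\xi)=\xi\,dy/d\xi\in V_{x(\xi)}\quad\text{converges as }\xi\to\infty. \tag{2.5}$$

**Definition 2.1.** *A $C^1$ function $\ell$ on a relatively open definable subset of $M$ is logarithmic if $e^\ell$ is definable.*

Constants and the coordinates $y_i$ are logarithmic, and so are real linear combinations of logarithmic functions. A bounded $C^1$ function is logarithmic exactly when it is definable. The gradient of a logarithmic function is definable.

**Definition 2.2.** *Let $x:[0,t^*)\to M$ be continuous and piecewise $C^1$. Suppose that along it $\nabla f\neq0$ and $f$ decreases strictly to $f^*\geqslant-\infty$. Put $F=-f$ if $f^*=-\infty$, and $F=1/(f-f^*)$ otherwise. The curve is a descent path if, for $t$ near $t^*$,*

$$(I-B)\dot y=-\nabla f+E,\qquad \|E\|=O(\|\nabla f\|/F), \tag{2.6}$$

*and one of the following holds.*

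(a) *$B=0$.*

(b) *$E=0$, $M$ is open, $f$ is $C^2$, and $\nabla f$ is bounded on $M$. The Hessian $H$ of $f$ with respect to $y$ satisfies $\|H\|\leqslant L$. For a fixed $\eta<1/L$, each $B(t)$ equals $\int_{t'}^tH(x(\xi))\,d\xi$ for some $t'\in[t-\eta,t]$.*

Continuous trajectories have $B=0$ and $E=0$. The extra terms will accommodate the two discrete methods in §4. In all cases $(I-B)^{-1}$ is symmetric and uniformly bounded, with eigenvalues at least $1/2$.

Along a path, limits refer to $t\to t^*$, and *late* means that $t$ is sufficiently close to $t^*$. The letters $c,C$ denote positive constants that may change from line to line.

## §3. The Asymptotic Expansion

The two main theorems are as follows.

**Theorem 3.1.** *For every descent path there are an integer $0\leqslant k\leqslant\dim M$, nonzero pairwise orthogonal vectors $w_1,\dots,w_k$, and a vector $y^*$ such that*

$$y=w_1\log F+w_2\log\log F+\dots+w_k\log_kF+y^*+o(1). \tag{3.1}$$

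*The component of $y$ orthogonal to $w_1,\dots,w_k$ has finite length. If $k\geqslant1$, then either*

$$f^*>-\infty,\quad t^*=\infty,\quad f-f^*\sim\frac{\|w_1\|^2}{t},$$

*or*

$$f^*=-\infty,\quad t^*<\infty,\quad -f\sim\frac{\|w_1\|^2}{t^*-t}.$$

**Theorem 3.2.** *For fixed $M$ and $f$, only finitely many tuples $(w_1,\dots,w_k)$ occur in Theorem 3.1. If $M$ and $f$ are semialgebraic, all these vectors are rational.*

We begin with three lemmas on logarithmic functions that do not involve a path.

**Lemma 3.3.** *For each logarithmic function $\ell$ there is $R>0$ such that $|\ell|\geqslant R$ implies $\|\nabla\ell\|\geqslant1/R$.*

*Proof.* Otherwise, after a change of sign if necessary, there is a sequence of points with $\ell\to\infty$ and $\nabla\ell\to0$. The definable function
$$\mu(\xi)=\xi^{-1}+\inf\{\|\nabla\ell(x)\|:e^{\ell(x)}=\xi\}$$
is then finite for all large $\xi$, and it tends to zero by (D2). Choose a definable curve on which $e^\ell=\xi$ and $\|\nabla\ell\|\leqslant\mu(\xi)$. Differentiation gives $\langle\nabla\ell,u(\xi)\rangle=1$, which contradicts (2.5). ∎

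The next lemma turns information about the values of functions into information about their derivatives at the same point.

**Lemma 3.4.** *Let $\ell$ be a vector of logarithmic functions with common domain $N$, and let $\omega$ be a real vector of the same size. Write $\ell'u=(\langle\nabla\ell_i,u\rangle)_i$. There is $\kappa>0$ such that, whenever*
$$x\in N,\qquad \rho\geqslant1/\kappa,\qquad \|\ell(x)-\rho\omega\|\leqslant\kappa\rho,$$
*some $u\in V_x$ satisfies $\|u\|\leqslant e^\rho$ and $\|\ell'u-\omega\|\leqslant e^{-\kappa\rho}$.*

*Proof.* With the convention $1/0=\infty$, put
$$\delta(x,\xi)=\min\{\|\ell'u-\omega\|:u\in V_x,\ \|u\|\leqslant\xi\},$$
$$\Psi(\xi)=\inf_{x\in N}\max\left\{e^{\|\ell(x)-\omega\log\xi\|_\infty},\ \frac1{\delta(x,\xi)}\right\}\geqslant1.$$
These functions are definable, since real powers are definable.

Suppose that $\Psi$ is bounded for large $\xi$. Then there is a definable curve $x(\xi)$ on which both entries of the maximum are bounded. Each $e^{\ell_i(x(\xi))}$ has exponent $\omega_i$ in (D2), so $\ell'u(\xi)\to\omega$. By (2.5), $\|u(\xi)\|\leqslant\xi$ for large $\xi$. Thus $\delta(x(\xi),\xi)\to0$, a contradiction.

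It follows from (D2) that, for small $\kappa$, we have $\Psi(\xi)>\xi^\kappa$ whenever $\xi\geqslant e^{1/\kappa}$. Take $\xi=e^\rho$. At the given point the first entry of the maximum is at most $\xi^\kappa$, so $\delta<\xi^{-\kappa}$. ∎

For nonzero pairwise orthogonal vectors $w_1,w_2,\dots$ we write

$$a_i=\frac{w_i}{\|w_i\|^2},\qquad \sigma_i=\langle a_i,y\rangle,\qquad z_i=P_iy=y-\sum_{h\leqslant i}\sigma_hw_h.$$

Here $P_i$ is the projection onto the orthogonal complement of $w_1,\dots,w_i$, and $z_0=y$.

**Lemma 3.5.** *Let $w_1,\dots,w_j$ be pairwise orthogonal, and nonzero except possibly for $w_j$. Let $\ell$ be logarithmic on $N$, and let $\gamma\in\mathbb R$. There is $\kappa>0$ with the following property. Suppose that $x\in N$ and $\rho_1,\dots,\rho_j\geqslant1/\kappa$ satisfy*
$$\|z_{i-1}-\rho_iw_i\|\leqslant\kappa\rho_i\ \ (i\leqslant j),\qquad \rho_{i+1}\leqslant\kappa\rho_i\ \ (i<j),\qquad |\ell-\gamma\rho_j|\leqslant\kappa\rho_j.$$
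*Then there is $u\in V_x$ for which $\|u-w_j\|$ and $|\langle\nabla\ell,u\rangle-\gamma|$ are at most $e^{-\kappa\rho_j}$. In particular,*

$$\|\Pi w_j-w_j\|\leqslant e^{-\kappa\rho_j},\qquad |\langle\nabla\ell,w_j\rangle-\gamma|\leqslant e^{-\kappa\rho_j}(1+\|\nabla\ell\|). \tag{3.2}$$

*Proof.* We use induction on $j$. Let $\kappa_0$ be a constant valid for all the applications below, and take $\kappa$ much smaller.

Apply Lemma 3.4 to $(z_{j-1},\ell)$ with $\omega=(w_j,\gamma)$ and $\rho=\rho_j$. It gives $u_0\in V_x$ with $\|u_0\|\leqslant e^{\rho_j}$, such that $P_{j-1}u_0$ and $\langle\nabla\ell,u_0\rangle$ are within $e^{-\kappa_0\rho_j}$ of $w_j$ and $\gamma$.

For $i<j$ we have $|\ell|\leqslant\kappa_0\rho_i$. The induction hypothesis for $w_1,\dots,w_i$, with $\gamma=0$, gives $u_i\in V_x$ for which $\|u_i-w_i\|$ and $|\langle\nabla\ell,u_i\rangle|$ are at most $e^{-\kappa_0\rho_i}$. Put
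$$u=u_0-\sum_{i<j}\langle a_i,u_0\rangle u_i.$$
Both required errors are at most $e^{-\kappa_0\rho_j}+Ce^{\rho_j-\kappa_0\rho_j/\kappa}$. For small $\kappa$ this is at most $e^{-\kappa\rho_j}$. ∎

Now fix a descent path. Given $w_1,\dots,w_{j-1}$ and constants $\beta_1,\dots,\beta_{j-1}$, define

$$s_1=\log F,\qquad g_i=\sigma_i+\beta_i-s_i,\qquad s_{i+1}=-\log g_i. \tag{3.3}$$

The domain of $s_1$ is $N_1=\{F>0\}$, and that of $s_{i+1}$ is $N_{i+1}=\{x\in N_i:0<g_i<1\}$. On $N_{i+1}$ the function $g_i$ is logarithmic and bounded, hence definable. So, by induction, every $s_i$ is logarithmic.

We say that the path *reaches level* $j\geqslant1$ if these data can be chosen so that the path lies in $N_j$ at late times, $s_1,\dots,s_j$ tend to infinity, and

$$z_{i-1}/s_i\to w_i,\quad s_{i+1}=o(s_i)\quad(i<j),\qquad c\leqslant\|z_{j-1}\|/s_j\leqslant C. \tag{3.4}$$

Each level has its own clock. Put $d\tau_0=dt$ if $f^*$ is finite, and $d\tau_0=F^2dt$ otherwise. Then put $d\tau_i=e^{-s_i}d\tau_{i-1}$. With $g_0=1/F$, equation (2.6) becomes

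$$(I-B)\,dy/d\tau_0=-\nabla g_0+O(g_0\|\nabla g_0\|). \tag{3.5}$$

The following lemma shows that motion transverse to a candidate direction is again a descent process, up to exponentially small errors.

**Lemma 3.6.** *Suppose that the path reaches level $j$. Let $w_j\ne0$ be any vector orthogonal to $w_1,\dots,w_{j-1}$. Put $g=\sigma_j-s_j$ and $q=\nabla g$, and let a prime denote $d/d\tau_j$. There is $\kappa>0$ such that, with $\varepsilon=e^{-\kappa s_j}$,*

$$\big|\sigma_j'-\|a_j\|^2\big|\leqslant\varepsilon(1+\|q\|^2),\qquad \|z_j'\|\leqslant C\|q\|+\varepsilon,\qquad g'\leqslant-\tfrac14\|q\|^2+\varepsilon \tag{3.6}$$

*at all late times at which $\|z_{j-1}/s_j-w_j\|\leqslant\kappa$.*

*Proof.* At such times $|g|\leqslant\kappa\|a_j\|s_j$. If $\kappa$ is small, then for each $i\leqslant j$ Lemma 3.5 applies to $w_1,\dots,w_i$, with $\rho_h=s_h$, $\ell=g$ and $\gamma=0$.

In case (b) we also apply it with $\ell$ a component of $\nabla f$, which is bounded and definable. We do so at each point occurring in the integral for $B(t)$, keeping the numbers $\rho_h=s_h(x(t))$. This is allowed because $\dot y$ is bounded, so these points are at bounded distance from $y(t)$. The gradients of these components are the rows of $H$, which are bounded.

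Consequently, for some $\kappa_0\in(0,1/2]$ and all $i\leqslant j$,

$$\|\Pi a_i-a_i\|+\|Ba_i\|\leqslant Ce^{-\kappa_0s_i},\qquad |\langle q,a_i\rangle|\leqslant Ce^{-\kappa_0s_i}(1+\|q\|). \tag{3.7}$$

Put $K_i=\exp(s_{i+1}+\dots+s_j)$, so that $K_j=1$. Put also $a=\sum_{i\leqslant j}K_ia_i$ and $\delta=e^{-\kappa_0s_j}$. By (3.4), $K_ie^{-\kappa_0s_i}\leqslant\delta$ at late times. Hence

$$\|\Pi a-a\|+\|Ba\|+e^{-s_1}\|a\|\leqslant C\delta,\qquad |\langle q,a\rangle|\leqslant C\delta(1+\|q\|). \tag{3.8}$$

Differentiating (3.3) gives $\nabla s_i=\Pi a_i+e^{-s_{i+1}}\nabla s_{i+1}$ for $i<j$. Also $\nabla s_j=\Pi a_j-q$. Therefore $K_1\nabla s_1=\Pi a-q$, and (3.5) reads
$$(I-B)y'=\Pi a-q+O(e^{-s_1}\|\Pi a-q\|).$$
Write $y'=a+v$. By (3.8),
$$(I-B)v=-q+O(\delta(1+\|q\|)).$$
Using (3.7), (3.8) and the symmetry of $B$, we obtain
$$\sigma_j'-\|a_j\|^2=\langle a_j,(I-B)v\rangle+\langle Ba_j,v\rangle=O(\delta(1+\|q\|)),$$
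$$\|z_j'\|=\|P_jv\|\leqslant C\|q\|+C\delta,$$
$$g'=\langle q,a\rangle+\langle q,v\rangle\leqslant-\tfrac12\|q\|^2+C\delta(1+\|q\|^2).$$
Taking $\kappa<\kappa_0$ gives (3.6). ∎

We record three consequences of (3.6). On a late interval on which it holds,

$$s_j'\geqslant c(1+\|q\|^2),\qquad \int\varepsilon(1+\|q\|^2)\,d\tau_j=O(1),\qquad \tilde g'\leqslant-\tfrac14\|q\|^2, \tag{3.9}$$

where $\tilde g=g+C\varepsilon$ for a suitable constant $C$. The first follows from $s_j=\sigma_j-g$, and the other two follow from the first.

**Lemma 3.7.** *If the path reaches level $j$, then $z_{j-1}/s_j$ converges to a nonzero vector $w_j$. For this vector, $\sigma_j-s_j$ and $\sigma_j-\|a_j\|^2\tau_j$ have finite limits, $\tau_j\to\infty$, and $\int^\infty\|q\|^2d\tau_j<\infty$.*

*Proof.* Let $w_j$ be a limit point of $z_{j-1}/s_j$ of least norm. By (3.4) it exists and is nonzero, and it is orthogonal to the preceding vectors. Put
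$$\Delta=\|z_{j-1}/s_j-w_j\|=\|gw_j+z_j\|/s_j.$$
Suppose that $\Delta$ does not tend to zero. For every small $\gamma\in(0,\kappa)$ there is then a sequence of intervals $[t_1,t_2]$ with $t_1\to t^*$, such that $\Delta(t_1)\to0$, $\Delta\leqslant\gamma$ throughout, and $\Delta(t_2)=\gamma$. Write $s=s_j(t_2)$. Since $s_j$ increases on each interval, $g(t_1)$ and $z_j(t_1)$ are $o(s)$.

Take $R$ from Lemma 3.3 for $g$. Where $|\tilde g|\geqslant R+1$, we have $\|q\|\leqslant R\|q\|^2\leqslant-4R\tilde g'$. By (3.9), the remaining times form an interval of $\tau_j$-length $O(s)$ on which $\int\|q\|^2\leqslant8(R+1)$. The Cauchy–Schwarz inequality gives
$$\int_{t_1}^{t_2}\|q\|\,d\tau_j\leqslant4R\big(\tilde g(t_1)-\tilde g(t_2)\big)+O(\sqrt s).$$
By (3.6), it follows that $\|z_j(t_2)\|\leqslant-C_1g(t_2)+o(s)$, with $C_1$ independent of $\gamma$.

Pass to a subsequence on which $g(t_2)/s\to-\alpha$ and $z_j(t_2)/s\to\zeta$. Then
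$$\|\zeta\|\leqslant C_1\alpha,\qquad \alpha^2\|w_j\|^2+\|\zeta\|^2=\gamma^2,$$
so $\alpha\geqslant c\gamma$ with $c$ independent of $\gamma$. The vector $(1-\alpha)w_j+\zeta$ is a limit point of $z_{j-1}/s_j$, and its squared norm is
$$\|w_j\|^2-2\alpha\|w_j\|^2+\gamma^2.$$
For small $\gamma$ this contradicts the choice of $w_j$. Thus $\Delta\to0$.

Now (3.6) and (3.9) hold at all late times. They show that $\sigma_j-\|a_j\|^2\tau_j$ converges. Since $\sigma_j\sim s_j\to\infty$, we get $\tau_j\to\infty$ and $g=o(\tau_j)$.

If the decreasing function $\tilde g$ tended to $-\infty$, Lemma 3.3 would give $\tilde g'\leqslant-c$, contrary to $g=o(\tau_j)$. So $\tilde g$ and $g$ have a finite limit, and (3.9) bounds $\int\|q\|^2$. ∎

**Lemma 3.8.** *Let $j=0$, or suppose that the path reaches level $j\geqslant1$ and take $w_j$ from Lemma 3.7. Then either $z_j$ has finite length, or the path reaches level $j+1$.*

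*Proof.* For $j\geqslant1$, choose $\beta_j$ so that $g_j\to0$. By (3.9), $g_j\geqslant-C\varepsilon$. In all cases put $q=\nabla g_j$.

Let $\kappa_1$ be the constant of Lemma 3.5 for the vectors $w_1,\dots,w_j,0$, the function $\ell=s_{j+1}$, and $\gamma=1$. Fix $\theta>0$ smaller than $\kappa_1$, $1/2$ and, if $j\geqslant1$, the constant $\kappa$ of Lemma 3.6. Put
$$G=g_j+e^{-\theta s_j},\qquad Q=\|q\|+e^{-\theta s_j/2},$$
omitting the exponential terms when $j=0$.

At late times $G>0$, $-G'\geqslant cQ^2$ and $\|z_j'\|\leqslant CQ$. For $j\geqslant1$ this follows from (3.6) and (3.9), and for $j=0$ from (3.5). Thus $r=-\log G$ increases to infinity, and

$$\|dz_j/dr\|\leqslant CG/Q. \tag{3.10}$$

We claim that, at late times,

$$\|z_j\|\leqslant\theta r\quad\text{implies}\quad G/Q\leqslant Ce^{-\theta r}. \tag{3.11}$$

If $j\geqslant1$ and $g_j\leqslant e^{-\theta s_j}$, then $G\leqslant2Q^2$. Hence $G/Q\leqslant\sqrt2\,e^{-r/2}$, as required.

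Otherwise $g_j\leqslant G\leqslant2g_j$, the point lies in $N_{j+1}$, and $r\leqslant s_{j+1}$. If $j\geqslant1$ we also have $s_{j+1}<\theta s_j$. So Lemma 3.5 applies with $\rho_i=s_i$ for $i\leqslant j+1$. Since its last vector is zero, (3.2) gives
$$1\leqslant e^{-\kappa_1s_{j+1}}(1+\|q\|/g_j).$$
This proves (3.11).

Suppose first that $\liminf\|z_j\|/r=0$. Choose a late time, with $r=r_0$, at which $\|z_j\|\leqslant\theta r_0/2$. As long as $\|z_j\|\leqslant\theta r$, the subsequent length of $z_j$ is at most $Ce^{-\theta r_0}<\theta r_0/2$, by (3.10) and (3.11). The inequality $\|z_j\|\leqslant\theta r$ therefore never fails, and $z_j$ has finite length.

In the remaining case $r\leqslant C\|z_j\|$ at late times. If $j\geqslant1$, Lemma 3.7 gives $z_j=o(s_j)$, and so $r=o(s_j)$. It follows that $g_j\sim G>0$ and $s_{j+1}=r+o(1)=o(s_j)$. If $j=0$, then $G=g_0$ and $s_1=r$ by definition.

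Lemma 3.3, applied to $s_{j+1}$, now gives $\|q\|\geqslant cg_j$. By (3.10), $\|z_j\|\leqslant Cr$. Thus (3.4) holds at level $j+1$. ∎

The last lemma is needed only for Theorem 3.2.

**Lemma 3.9.** *Let $Z_v\subset\mathbb R^n$ be a definable family of sets, and let $h_v:Z_v\to(0,\infty)^N$ be a definable family of maps. There is a finite list of sets, each a finite union of closed polyhedral cones, such that every nonempty $\log h_v(Z_v)$ is at finite Hausdorff distance from a member of the list. If the families are definable in $\mathbb R_{\rm an}$, the cones can be taken rational.*

*Proof.* We use induction on $n$. For $n=0$ take the cone $\{0\}$. For $n>0$ it suffices to treat each piece of a finite definable partition. Apply (D3) in the last variable, followed by cell decomposition. A cell that is a graph over the other variables is covered by induction.

Every other cell has the form $\alpha_-<\pm(x_n-\theta)<\alpha_+$, and on it
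$$\log h=\log b+\lambda\log|x_n-\theta|+O(1).$$
Here $\lambda$ is a constant vector, while $b,\theta,\alpha_\pm$ are definable functions of $v,x_1,\dots,x_{n-1}$. We may assume that $\alpha_-$ is positive or identically zero, and that $\alpha_+$ is finite or identically infinite.

Apply the induction hypothesis to $(b,\alpha_-,\alpha_+)$, omitting a zero or infinite endpoint. Let $\mathcal C'$ be the resulting set for a given $v$. Being a union of cones, it satisfies $\hat\alpha_-\leqslant\hat\alpha_+$. The logarithmic image of the cell is then at finite Hausdorff distance from
$$\{\hat b+\lambda\xi:(\hat b,\hat\alpha_-,\hat\alpha_+)\in\mathcal C',\ \hat\alpha_-\leqslant\xi\leqslant\hat\alpha_+\},$$
where inequalities for omitted endpoints are dropped. This set has the required form. ∎

*Proof of Theorem 3.1.* Start with Lemma 3.8 for $j=0$, and then apply Lemmas 3.7 and 3.8 alternately. By (3.7), the orthogonal vectors so obtained satisfy $\Pi w_i-w_i\to0$. Hence the process stops at some $k\leqslant\dim M$, and $z_k$ has finite length.

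For $i\leqslant k$, Lemma 3.7 gives
$$s_i=\tau_i/\|w_i\|^2+\text{const}+o(1).$$
Integrating $d\tau_{i-1}=e^{s_i}d\tau_i$ yields $\tau_{i-1}\sim\|w_i\|^2e^{s_i}$. For $i\geqslant2$ we also have $\tau_{i-1}\sim\|w_{i-1}\|^2s_{i-1}$. Thus $s_i-\log s_{i-1}$ converges, and by induction so does $s_i-\log_iF$. Since $\sigma_i-s_i$ converges and $y=\sum\sigma_iw_i+z_k$, we obtain (3.1).

Finally, let $k\geqslant1$. If $f^*$ is finite, then $dt=e^{s_1}d\tau_1$, so $t\sim\|w_1\|^2F$. Otherwise $dt=e^{-s_1}d\tau_1$, so $t^*$ is finite and $t^*-t\sim\|w_1\|^2/F$. ∎

*Proof of Theorem 3.2.* We use induction on $j$. Fix one of the two formulas for $F$, and one of the finitely many possibilities for $w_1,\dots,w_{j-1}$. Then $N_j$ and $e^{s_j}$ depend definably on the parameters $e^{\beta_1},\dots,e^{\beta_{j-1}}$ and, if it is finite, $f^*$. Apply Lemma 3.9 to the maps $(x,e^{s_j})$ on the sets
$$Z_{a,\delta}=\{x\in N_j:\|\nabla s_j-a\|\leqslant\delta\},$$
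with $a\in\mathbb R^n$ and $\delta>0$ as further parameters. The resulting list does not depend on the path. In the semialgebraic case the preceding vectors are rational by induction, so the family is definable in $\mathbb R_{\rm an}$.

Consider a path with $k\geqslant j$. By Lemma 3.7 there is a sequence of late times along which $q\to0$, and therefore

$$\nabla s_j=\Pi a_j-q\to a_j. \tag{3.12}$$

Take $a=a_j$. Some member $\mathcal C$ of the list corresponds to $Z_{a,\delta}$ for arbitrarily small $\delta$.

Let $(\omega,\gamma)\in\mathcal C$. For each such $\delta$ and all large $\rho$, the set $Z_{a,\delta}$ contains a point with $(y,s_j)=\rho(\omega,\gamma)+O(1)$. Lemma 3.4 gives tangent vectors $u\to\omega$ at these points with $\langle\nabla s_j,u\rangle\to\gamma$. Hence $|\langle a_j,\omega\rangle-\gamma|\leqslant\delta\|\omega\|$. Letting $\delta\to0$, we get $\langle a_j,\omega\rangle=\gamma$.

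The set
$$W=\{P_{j-1}\omega:(\omega,1)\in\mathcal C\}$$
is therefore a finite union of closed polyhedra in the hyperplane $\langle a_j,\cdot\rangle=1$. Along the sequence in (3.12), the points $(y,s_j)$ stay at bounded distance from $\mathcal C$. So $W$ contains $w_j=\lim z_{j-1}/s_j$.

But $w_j$ is the point of that hyperplane nearest to the origin. It is thus the unique point of least norm in $W$, and there are only finitely many possibilities for it. In the semialgebraic case it is the point of least norm in a rational polyhedron, and so it is rational. ∎

## §4. Convergence

We now apply the expansion to problem (2.1) and to gradient descent.

**Theorem 4.1.** *Let $f$ in (2.1) be a polynomial of degree $d\geqslant1$, and let $x(t)$ be a nonconstant maximal solution of (2.4).*

(i) *Formula (1.1) holds with $k\leqslant n-m$ and with pairwise orthogonal rational vectors from a finite list depending only on $A,b,f$. If the trajectory is unbounded, then $\|x\|\to\infty$ and*
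$$x/\|x\|\to v,\qquad Av=0,\qquad v\geqslant0.$$
*The support of $v$ consists of the indices $i$ for which $(w_{1i},\dots,w_{ki})$ is lexicographically largest.*

(ii) *If the trajectory is unbounded, then $k\geqslant1$, the scaled arc length $\Lambda=\int\|dy\|$ tends to infinity, and*
$$\int_0^\infty\left\|p+\frac{w_1}{\|w_1\|}\right\|^2d\Lambda<\infty.$$

(iii) *Part (i) also holds for the iteration (2.3), provided that $0<\alpha_\nu\leqslant(2+\|x^{(\nu)}\|)^{-d}$ and $f(x^{(\nu)})\to-\infty$.*

**Theorem 4.2.** *Let $\phi:\mathbb R^n\to\mathbb R$ be $C^2$ and bounded below, with $\|\phi''\|\leqslant L$. Suppose that $\phi(\log x)$ or $\exp\phi(\log x)$ is a definable function of $x$. Let $0<\eta<1/L$ and*
$$y^{(\nu+1)}=y^{(\nu)}-\eta\,\phi'(y^{(\nu)}).$$
*Then, from every starting point, (1.2) holds with $0\leqslant k\leqslant n$ and nonzero pairwise orthogonal vectors $w_j$. If $k\geqslant1$, then*
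$$\phi(y^{(\nu)})-\lim_{\mu\to\infty}\phi(y^{(\mu)})\sim\frac{\|w_1\|^2}{\eta\nu}.$$
*Only finitely many tuples $(w_1,\dots,w_k)$ arise from starting points in any one sublevel set.*

*Proof of Theorem 4.1.* (i) The trajectory is a descent path with $B=0$ and $E=0$. Theorems 3.1 and 3.2 give (1.1). Hence each coordinate has a limit in $[0,\infty]$, and the coordinates with the lexicographically largest exponents dominate the others and have positive finite limiting ratios. This gives the limit $v$. Dividing $Ax=b$ by $\|x\|$ gives $Av=0$.

(ii) Unboundedness excludes $k=0$ and forces $\Lambda\to\infty$. Put $\mu=\nabla s_1=\Pi a_1-q$. Then $p=-\mu/\|\mu\|$ and $d\Lambda=\|\mu\|\,d\tau_1$. By the law of cosines,
$$\|\mu\|\,\|a_1\|\left\|\frac{\mu}{\|\mu\|}-\frac{a_1}{\|a_1\|}\right\|^2\leqslant\|\mu-a_1\|^2.$$
The right side is integrable in $\tau_1$, by (3.7) and Lemma 3.7.

(iii) Join consecutive iterates by segments, traversed with velocity $-D_\nu c_p(x^{(\nu)})$. On the $\nu$th segment, $x_i/x_i^{(\nu)}=1+O(\alpha_\nu)$. Since $V_x=\operatorname{diag}(x_i^{(\nu)}/x_i)V_{x^{(\nu)}}$, the projection $\Pi$ changes by $O(\alpha_\nu)$.

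Both $f$ and the components of $Df'(x)$ are polynomials of degree at most $d$. By the bound on $\alpha_\nu$, the quantities $f$ and $c_p=\Pi Df'$ therefore change by $O(1)$ on each segment. Thus $F=-f\to\infty$ along the polygon, and
$$\dot y=-\nabla f+O(1+\alpha_\nu\|\nabla f\|).$$
The same bound gives $\alpha_\nu=O(1/F)$, and Lemma 3.3 applied to $\log F$ gives $\|\nabla f\|\geqslant cF$. So (2.6) holds with $B=0$, and the tail of the polygon is a descent path. The proof of (i) applies. ∎

*Proof of Theorem 4.2.* A stationary starting point gives $k=0$. Otherwise take $R>\phi(y^{(0)})$, and put $f(x)=\phi(\log x)$ on $M=\{x>0:\phi(\log x)<R\}$. On this set $f$ is bounded, so it is definable under either hypothesis. Its scaled gradient is bounded because $\|\phi'\|^2\leqslant2L(\phi-\inf\phi)$.

For $\nu\eta\leqslant t\leqslant(\nu+1)\eta$, put $y(t)=y^{(\nu)}-(t-\nu\eta)\phi'(y^{(\nu)})$. Then
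$$\phi'(y(t))=-(I-B)\dot y,\qquad B=\int_{\nu\eta}^t\phi''(y(\xi))\,d\xi.$$
Since $\|B\|<1$, the gradient never vanishes and $\phi$ decreases strictly along the polygon. It is a descent path of type (b). Apply Theorems 3.1 and 3.2. When $k\geqslant1$, substitute $F\sim\eta\nu/\|w_1\|^2$ in (3.1). ∎

The assumptions of Theorem 4.2 hold for finite sums of logistic losses, sigmoids, or squared errors of sigmoids of affine functions of $y$. They hold for the negative discounted value of a finite Markov decision process under a log-linear softmax policy. Indeed, that value is a rational function of the action probabilities with no poles on the closed product of simplices. They also hold for the negative log-likelihood of a finite Boltzmann machine, which is a nonnegative function and a linear combination of log-sum-exp functions. In each case (1.2) shows that unbounded parameters converge in direction, and that every affine function of the parameters has a limit in $[-\infty,\infty]$.

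The next corollary identifies the exponents in the situation considered by Wei. We include it to show the connection; compare the analysis of linear programming trajectories in [1].

**Corollary 4.3.** *Suppose that $f=c^Tx$ tends to $-\infty$ along a solution of (2.4). Then $k=1$, and $w_1$ is the indicator vector of the set $J$ of unbounded coordinates.*

*Proof.* Put $\pi=(AD^2A^T)^{-1}AD^2c$. This vector is bounded over all positive diagonal matrices $D$; see [17]. We have $d(1/x_i)/dt=(c-A^T\pi)_i$, and $t^*<\infty$ by Theorem 3.1. Hence $x_i$ has a positive finite limit for $i\notin J$. For $i\in J$ we have $1/x_i=O(t^*-t)=O(1/F)$.

Thus all exponents vanish outside $J$, and $w_{1i}\geqslant1$ on $J$. The vector $u=D^{-1}(x-x(0))\in V_x$ is bounded, tends to $1$ in each coordinate of $J$, and satisfies $\langle\nabla s_1,u\rangle\to1$. By (3.12), $\sum_Jw_{1i}=\sum_Jw_{1i}^2$. So $w_{1i}=1$ on $J$.

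If $k\geqslant2$, the estimate $1/x_i=O(1/F)$ forces $w_{2i}\geqslant0$ on $J$. This is impossible for a nonzero vector supported on $J$ and orthogonal to $w_1$. ∎

**Example 4.4.** The bound on $k$ is attained. Take $m=0$ and $n\geqslant2$, and put
$$f=-x_1+x_1x_2+x_1x_2x_3+\dots+x_1\cdots x_n.$$
Define $h_{n+1}=0$ and $h_j=x_j(1+h_{j+1})$ for $2\leqslant j\leqslant n$, so that $f=-x_1(1-h_2)$. Start with $h_2<1$, and introduce the clocks $d\vartheta_j=x_1\cdots x_{j-1}\,dt$. Equation (2.4) gives
$$\frac{d\log x_1}{d\vartheta_2}=1-h_2,\qquad \frac{d(1/x_j)}{d\vartheta_j}=1+h_{j+1},\qquad \frac{d\vartheta_{j+1}}{d\vartheta_j}=x_j.$$
All $h_j$ are nonincreasing, and the solution exists for all $\vartheta_2\geqslant0$. Successively, $x_j$ is of order $1/\vartheta_j$ and $\vartheta_{j+1}\to\infty$. Hence every $h_j$ tends to zero. It follows that $x_j\sim1/\vartheta_j$, $\vartheta_{j+1}\sim\log\vartheta_j$ and $\vartheta_2\sim\log x_1$. Therefore
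$$x_1\sim F,\qquad x_2\sim\frac1{\log F},\qquad\dots,\qquad x_n\sim\frac1{\log_{n-1}F},$$
and $k=n$.

**Remark 4.5.** To recover the theorem of [11], write a point near the origin of $\mathbb R^n$ as $r\theta$ with $\|\theta\|=1$, and map it to $x=(r,e^{\theta_1},\dots,e^{\theta_n})$. The image is definable, and its scaled metric is $r^{-2}$ times the Euclidean metric. A nonconstant trajectory of an analytic gradient that tends to the origin thus becomes a descent path after a change of time. Since $\theta$ is bounded, $k=1$ and $w_1$ is parallel to the first axis. By Theorem 3.1, $\theta$ has finite length.
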